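\documentclass[]{interact}

\usepackage[numbers,sort&compress]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\articletype{Manuscript}

\title{Optimal nonnegative coordinates for feasible restrictions of linear semi-infinite programs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A linear semi-infinite program (LSIP) in nonnegative variables can be restricted to a linear program by minimizing each coefficient function separately on the subintervals of a subdivision. The result depends on the variables in which the problem is written. We determine how many subintervals are needed, in the worst case, when these variables are chosen as well as possible. If the $n+1$ coefficient functions form a Chebyshev system, the answer for accuracy $\epsilon$ is of order $n\log n/\epsilon$, and no smoothness is required. If linear combinations of the coefficient functions may change sign $(1+\eta)n$ times instead of $n$ times, for any fixed $\eta>0$, the answer is of order $n^{3/2}/\epsilon$. The main step is a dimension-free weak-type estimate for the reproducing kernel of an arbitrary weak Chebyshev space. It shows that such a space of dimension $d$ has projection constant at most $4(1+\ln d)$, which is the optimal order. An iteration bound for adaptive refinement follows.
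\end{abstract}

\section{Introduction}
We consider the linear semi-infinite programming problem
\begin{equation}
\min_{x\in X}\ c^{\top}x\quad\textrm{s.t.}\quad g(x,y):=a(y)^{\top}x+a_0(y)\geq 0\ \ \forall y\in Y,
\tag{LSIP}
\end{equation}
where $X\subseteq\mathbb{R}^n$ is a polyhedron, $n\geq2$, $Y=[a,b]$ and $a(y)=[a_1(y),\dots,a_n(y)]^{\top}$. The functions $a_0,\dots,a_n$ are continuous and linearly independent. We write $W$ for their span and $F$ for the feasible set.

Problems of this form occur in one-sided approximation and in filter design; see \cite{GL} for the general theory. The error of replacing $Y$ by a grid is well understood \cite{Still}, but the resulting points are usually infeasible. Feasible points can be obtained by interval methods \cite{BGB}, by convexification or concavification \cite{FS,WY}, or by tightening the right-hand side \cite{Mitsos}.

Wang \cite{Wang} proposed a feasible method tailored to the linear case. If $x\geq0$, the constraint on a subinterval $Y_k$ follows from the single inequality
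\begin{equation}\label{wang}
\sum_{i=1}^n x_i\min_{Y_k}a_i+\min_{Y_k}a_0\geq0 .
\end{equation}
The loss in passing to (\ref{wang}) is estimated there through Lipschitz constants of the $a_i$ and upper bounds on the $x_i$. These quantities belong to a particular description of $F$, and the description matters. In the monomial basis, (\ref{wang}) can require more than $10^5$ subintervals to recognize that a polynomial of degree $8$ with values in $[1,3]$ is nonnegative (see section 4).

In this paper we ask how many subintervals are needed in the \emph{best} nonnegative variables. We require the restriction to accept every $x\in X$ with $\min_Yg(x,\cdot)\geq\epsilon\max_Y|g(x,\cdot)|$. The answer is governed by the largest number $q$ of sign changes of a function in $W$. One always has $q\geq n$, and $q=n$ means that $W$ is a weak Chebyshev space. We prove that the worst-case number of subintervals is of order
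\[
\frac{n\ln n}{\epsilon}\quad\textrm{if } q=n,\qquad\qquad
\frac{n^{3/2}}{\epsilon}\quad\textrm{if } q\leq(1+\eta)n\ \textrm{ with }\eta>0\textrm{ fixed}.
\]
The upper bounds (Theorem \ref{main}) use the slacks $g(x,t_j)$ at suitable nodes as variables. The lower bounds (Theorems \ref{trig} and \ref{kashin}) allow any number of variables.

For polynomial data, the effect of the basis on conditioning is classical \cite{FG}, and values at nodes are used as variables in \cite{Papp}. For general data we need a projection onto $W$ that has small norm in the uniform norm. Every $d$-dimensional space has one of norm at most $\sqrt d$ \cite{KS}. For algebraic and trigonometric polynomials the optimal order is $\ln d$, by the Lozinski--Kharshiladze theorem \cite[Ch.~6]{Cheney}. We know of no published bound of order below $\sqrt d$ for all Chebyshev spaces. We prove the bound $4(1+\ln d)$, so polynomials are the worst Chebyshev spaces up to a constant factor. The closest analogue is the localization of electrical flows \cite{SRS,GNS}, which bounds the entrywise absolute value of the orthogonal projection onto the cut space of a graph. Our proof uses a different mechanism, an inequality for matrices with nonnegative maximal minors (Lemma \ref{cross}).

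Section 2 defines the restriction in general coordinates and constructs the projections. Section 3 gives the upper bounds and the algorithm. Section 4 presents the problems that give the lower bounds, and section 5 concludes. Two lemmas are proved in the appendices.

\section{Restriction in nonnegative coordinates}
We assume the Slater condition: $g(\bar x,\cdot)>0$ on $Y$ for some $\bar x\in X$. Dividing the constraint by $g(\bar x,y)$ changes neither $F$ nor any number of sign changes. From now on we therefore assume
\[
g(\bar x,\cdot)\equiv1,\qquad\textrm{so that}\qquad 1\in W .
\]
The uniform norm on $Y$ is denoted by $\|\cdot\|$.

\subsection{Construction of the restricted region}
\begin{definition}
A \emph{system of nonnegative coordinates} consists of functions $w_1,\dots,w_m\in W$ and linear functionals $\phi_1,\dots,\phi_m$ on $W$ such that $f=\sum_j\phi_j(f)w_j$ for all $f\in W$, and $\phi_j(f)\geq0$ whenever $f\geq0$.
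\end{definition}

The new variables $z_j(x)=\phi_j(g(x,\cdot))$ are affine in $x$ and nonnegative on $F$. The constraint reads $\sum_jz_jw_j(y)\geq0$. Let $T=\{a=\tau_0\leq\dots\leq\tau_N=b\}$ be a subdivision with subintervals $Y_k=[\tau_{k-1},\tau_k]$. In the new variables, (\ref{wang}) becomes
\begin{equation}\label{restr}
\sum_{j=1}^m z_j\min_{Y_k}w_j\geq0,\qquad k=1,\dots,N .
\end{equation}
Let $F(T)$ be the set of $x\in X$ for which $z(x)$ is nonnegative and satisfies (\ref{restr}). It is cut out of $X$ by $m+N$ linear inequalities, and $F(T)\subseteq F$.

\begin{definition}
Let $0<\epsilon<1$. The restriction is \emph{$\epsilon$-accurate} if $z_j=\phi_j(f)$ satisfies (\ref{restr}) for every $f\in W$ with $\epsilon\leq f\leq1$. We denote by $N_\epsilon(W)$ the least $N$ for which some system of nonnegative coordinates and some subdivision give an $\epsilon$-accurate restriction.
\end{definition}

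By homogeneity, an $\epsilon$-accurate restriction satisfies
\[
\{x\in X\ |\ \min_Yg(x,\cdot)\geq\epsilon\|g(x,\cdot)\|\}\subseteq F(T)\subseteq F .
\]

\subsection{Construction of projections with small norm}
A $d$-dimensional space $V\subset C(Y)$ is \emph{weak Chebyshev} if each of its functions has at most $d-1$ sign changes. Equivalently \cite{JK}, for a basis $u_1,\dots,u_d$ the determinants $\det[u_i(y_j)]$, $y_1<\dots<y_d$, are all nonnegative or all nonpositive. A finite set $Z\subset Y$ is \emph{determining} for a space if no nonzero function of the space vanishes on $Z$.

The next lemma says that the orthogonal projection onto such a space cannot couple two interlacing pairs of intervals strongly at the same time. Its proof is in the appendix.

\begin{lemma}\label{cross}
Let $U\in\mathbb{R}^{M\times d}$ have orthonormal columns and nonnegative $d\times d$ minors. Put $P=UU^{\top}$ and $\rho(S,S')=\sum_{i\in S,\,j\in S'}P_{ij}^2$. If $S_1<S_2<S_3<S_4$ is a partition of $\{1,\dots,M\}$ into consecutive blocks, then
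\[
e^{-4\rho(S_1,S_3)}+e^{-4\rho(S_2,S_4)}\geq1 .
\]
\end{lemma}

\begin{theorem}\label{kernel}
Let $V$ be a weak Chebyshev space of dimension $d$, and let $\mu$ be a probability measure whose support is a determining set. Let $u=[u_1,\dots,u_d]^{\top}$ be an orthonormal basis of $V$ in $L^2(\mu)$, and put $k_\mu(y,y')=u(y)^{\top}u(y')$. Then
\[
(\mu\times\mu)\{|k_\mu|>t\}\leq\frac{10}{t}\quad\forall t>0,
\qquad
\iint|k_\mu|\,d\mu\,d\mu\leq4(1+\ln d).
\]
\end{theorem}

\begin{proof}
Changing the sign of $u_1$ if necessary, we may take the determinants to be nonnegative. Let $t_1<t_2<\cdots$ be the atoms of $\mu$. Divide $[0,1)$ into consecutive intervals $E_i$ of length $\mu(t_i)$, and set $v=u(t_i)$ on $E_i$. The function $k(s,s')=v(s)^{\top}v(s')$ on $[0,1)^2$ has the same distribution as $k_\mu$, and $\iint k^2=d$.

Put $\delta=(\ln2)/4$. Call a dyadic square \emph{heavy} if the integral of $k^2$ over it exceeds $\delta$, and \emph{light} otherwise. Let $h_l$ be the number of heavy squares of side $2^{-l}$. Then $h_0=1$, and we claim that
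\begin{equation}\label{heavy}
h_l\leq5\cdot2^l .
\end{equation}
Take the common refinement of the $E_i$ and the dyadic intervals of length $2^{-l}$. Form a matrix $U$ with one row $|E|^{1/2}v(E)^{\top}$ for each piece $E$, in increasing order. This matrix satisfies the hypotheses of Lemma \ref{cross}, and $\rho$ is the integral of $k^2$ over the corresponding rectangle.

Let $J_1<J_2<J_3<J_4$ be dyadic intervals of length $2^{-l}$. Enlarging them to a partition of $[0,1)$, we see from the lemma that $J_1\times J_3$ and $J_2\times J_4$ are not both heavy. Hence the symmetric pairs of heavy off-diagonal squares form a set of noncrossing chords on $2^l$ points in convex position. There are at most $2\cdot2^l$ such chords. Each accounts for two squares, and there are $2^l$ diagonal squares. This gives (\ref{heavy}).

Fix $L\geq1$. The unit square is the disjoint union of the heavy squares of side $2^{-L}$ and the light squares of side $2^{-l}$, $1\leq l\leq L$, that have a heavy parent. For a given $l$ there are $4h_{l-1}-h_l$ of the latter. By the Cauchy--Schwarz inequality, each contributes at most $2^{-l}\sqrt\delta$ to $\iint|k|$. Moreover,
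\[
\sum_{l=1}^L2^{-l}(4h_{l-1}-h_l)\leq2h_0+\sum_{l=1}^{L-1}2^{-l}h_l\leq5L-3 .
\]
The heavy squares of side $2^{-L}$ have total area at most $5\cdot2^{-L}$, so they contribute at most $(5\cdot2^{-L}d)^{1/2}$. With $L=\lfloor\log_2d\rfloor+1$ we obtain
\[
\iint|k|\leq(5\log_2d+2)\sqrt\delta+\sqrt5\leq4(1+\ln d).
\]

The weak-type bound is trivial for $t\leq10$. Otherwise choose $L$ with $t\leq2^L<2t$. The decomposition contains at most $20\cdot2^L$ light squares. By Markov's inequality for $k^2$ on their union, the set $\{|k|>t\}$ has area at most $5\cdot2^{-L}+20\delta\,2^Lt^{-2}\leq10/t$.
\end{proof}

We say that a space has \emph{projection bound} $\lambda$ if, for every determining set $Z=\{t_1,\dots,t_m\}$, it contains functions $w_1,\dots,w_m$ such that
\begin{equation}\label{proj}
f=\sum_jf(t_j)w_j\ \textrm{ for all $f$ in the space},\qquad\max_{y\in Z}\sum_j|w_j(y)|\leq\lambda .
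\end{equation}
Equivalently, its restriction to $Z$ is the range of a projection of norm at most $\lambda$ in $\ell_\infty(Z)$. The passage from weighted kernel sums to projections is a standard duality argument (compare \cite{CL}), which we include.

\begin{corollary}\label{bounds}
A space of dimension $d$ has projection bound\\
(1) $4(1+\ln d)$ if it is weak Chebyshev;\\
(2) $9(1+\ln d)$ if it has a weak Chebyshev subspace of dimension $d-1\geq1$;\\
(3) $\sqrt d$ in all cases.
\end{corollary}

\begin{proof}
(1) Let $\lambda=4(1+\ln d)$. Let $\mathcal C$ be the set of $r\in\mathbb{R}^m$ such that $r_i\geq\sum_j|w_j(t_i)|$ for all $i$, for some family $(w_j)$ satisfying the identity in (\ref{proj}). This set is nonempty, closed, convex, upward closed and contained in $\mathbb{R}^m_+$.

Suppose that $\lambda\mathbf 1\notin\mathcal C$. Strict separation gives $\mu\geq0$ with $\inf_{r\in\mathcal C}\mu^{\top}r>\lambda\mu^{\top}\mathbf 1$. This remains true when a small positive number is added to each $\mu_i$. So we may assume that $\mu$ is a probability measure with support $Z$. The functions $w_j=\mu_jk_\mu(\cdot,t_j)$ satisfy the identity in (\ref{proj}), and $\sum_i\mu_i\sum_j|w_j(t_i)|\leq\lambda$ by Theorem \ref{kernel}. This is a contradiction.

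(2) We work in $\ell_\infty(Z)$. Let $Q$ be the projection from (1) onto the subspace $V$. Choose an element $w$ of the larger space with norm $1$ and distance $1$ from $V$. By the Hahn--Banach theorem there is a functional $\phi$ of norm $1$ with $\phi(w)=1$ and $\phi|_V=0$. Then $f\mapsto Qf+\phi(f)(w-Qw)$ is a projection onto the larger space, of norm at most $2\|Q\|+1$.

(3) This is the Kadec--Snobar theorem \cite{KS}: every $d$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt d$.
\end{proof}

Call $Z$ \emph{$\theta$-norming} if $\|f\|\leq\theta\max_Z|f|$ on the space. Such finite sets exist for every $\theta>1$, because the unit ball is equicontinuous. Applying this inequality to the functions $\sum_j\pm w_j$ shows that (\ref{proj}) implies
\begin{equation}\label{global}
\sum_j|w_j(y)|\leq\theta\lambda\qquad\forall y\in Y .
\end{equation}
In particular, every weak Chebyshev space of dimension $d$ has projection constant at most $4(1+\ln d)$ in $C(Y)$. This includes spaces of exponential sums with arbitrary real exponents and spaces of continuous splines of arbitrary degree and knots.

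\section{Numerical method}
\subsection{Choice of the coordinates and of the subdivision}
The loss in (\ref{restr}) is controlled by the total variations $\Var(w_j)$. The following lemma, proved in the appendix, bounds their sum.

\begin{lemma}\label{crofton}
If $w_1,\dots,w_m\in W$ and $\sum_j|w_j|\leq\Lambda$ on $Y$, then $\sum_j\Var(w_j)\leq41\,q\Lambda$.
\end{lemma}

\begin{theorem}\label{main}
Let $W$ have projection bound $\lambda$, and put $K=82\,q\lambda$. There are $m\leq\lceil K\rceil$ nodes $t_j$ and functions $w_j\in W$ with the following properties.\\
(1) The $w_j$ and $\phi_j(f)=f(t_j)$ form a system of nonnegative coordinates, and $\sum_j\Var(w_j)\leq K$.\\
(2) For every $\epsilon\in(0,1)$, these coordinates give an $\epsilon$-accurate restriction with $\lceil K/\epsilon\rceil$ subintervals.\\
Consequently $N_\epsilon(W)\leq\lceil82\,q\sqrt{n+1}/\epsilon\rceil$. If $W$ is weak Chebyshev, then
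\[
N_\epsilon(W)\leq\Big\lceil\frac{328\,n\,(1+\ln(n+1))}{\epsilon}\Big\rceil .
\]
\end{theorem}

\begin{proof}
Take any $2$-norming set and functions $w_j$ as in (\ref{proj}). By (\ref{global}) and Lemma \ref{crofton}, the function
\begin{equation}\label{arc}
s(y)=\sum_j\Var(w_j;[a,y])
\end{equation}
satisfies $s(b)\leq K$. It is continuous and nondecreasing. The identity in (\ref{proj}) gives $|f(y)-f(y')|\leq\|f\|\,|s(y)-s(y')|$ for $f\in W$.

Choose a set $Z$ of at most $\lceil K\rceil$ points such that every value of $s$ is within $1/2$ of $s(Z)$. Then $\|f\|\leq\max_Z|f|+\|f\|/2$, so $Z$ is again $2$-norming. Repeating the first step with $Z$ proves (1). From now on $t_j$, $w_j$ and $s$ refer to this second construction.

For $f\in W$ with $f\geq0$, and for any subinterval $Y_k$, we have
\begin{align}
\sum_jf(t_j)\min_{Y_k}w_j&=f(\tau_k)-\sum_jf(t_j)\big(w_j(\tau_k)-\min_{Y_k}w_j\big)\notag\\
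&\geq\min_Yf-\|f\|\,\big(s(\tau_k)-s(\tau_{k-1})\big).\label{loss}
\end{align}
Thus (2) holds for a subdivision with equal increments of $s$. The last two claims follow from Corollary \ref{bounds} with $d=n+1$.
\end{proof}

\subsection{Adaptive refinement algorithm}
We now run the refinement algorithm of \cite{Wang} in these coordinates, measuring subintervals by (\ref{arc}). The interval $Y$ has generation $0$. A subinterval of generation $p$ is divided, in a fixed way, into three subintervals of generation $p+1$ with equal increments of $s$.

\medskip
\noindent\textbf{Algorithm 1} (Refinement in slack coordinates)
\begin{itemize}
\item[\textbf{S1.}] Let $T_0$ consist of all subintervals of generation $\lceil\log_3K\rceil$. Put $k=0$.
\item[\textbf{S2.}] Compute a minimizer $x_k$ of $c^{\top}x$ over $F(T_k)$.
\item[\textbf{S3.}] Form $T_{k+1}$ by dividing each subinterval whose inequality in (\ref{restr}) is active at $x_k$. Increase $k$ by one and return to S2.
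\end{itemize}

\begin{theorem}\label{iter}
Let $x^*$ solve (LSIP) and put $R=\max\{1,\|g(x^*,\cdot)\|\}$. The iterates of Algorithm 1 exist and lie in $F$, and $c^{\top}x_k$ is nonincreasing. For $0<\epsilon<1/R$ and $k\geq3K/(2\epsilon)$,
\[
c^{\top}x_k-c^{\top}x^*\leq\epsilon R\,(c^{\top}\bar x-c^{\top}x^*).
\]
\end{theorem}

\begin{proof}
By (\ref{loss}), $\bar x\in F(T_0)$. Minima do not decrease on passing to a subinterval, so $F(T_k)\subseteq F(T_{k+1})\subseteq F$. This proves the first assertions.

Let $\tilde x=(1-\epsilon R)x^*+\epsilon R\bar x$, so that $\epsilon R\leq g(\tilde x,\cdot)\leq R$. Let $p$ be the least integer with $3^p\geq K/\epsilon$. By (\ref{loss}), $\tilde x$ satisfies the inequality of every subinterval of generation at least $p$.

We finish by counting, as in \cite{Clarkson}. If $c^{\top}x_k>c^{\top}\tilde x$, then $\tilde x$ violates a constraint that is active at $x_k$; otherwise a short step towards $\tilde x$ would improve $x_k$. Since $\tilde x\in F$, this constraint is one of (\ref{restr}). Hence a subinterval of generation less than $p$ is divided. There are only $(3^p-1)/2<3K/(2\epsilon)$ such subintervals.
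\end{proof}

\subsection{Remarks}
The coordinates depend on neither $c$ nor $\epsilon$. Given a $2$-norming grid, (\ref{proj}) is a linear programming problem for the $w_j$. The size of the first grid depends on the modulus of continuity of the data. Our bounds do not count this preprocessing or the computation of the minima in (\ref{restr}).

The logarithmic bound covers all eight test problems of \cite{Wang}. The first four have $q=n$ by Rolle's theorem. The fifth satisfies Corollary \ref{bounds}(2) with $q\leq n+1$. In the three filter problems, $W$ is spanned by $1,t,t^3,\dots,t^{19}$ with $t=\cos2\pi y$. By Descartes' rule of signs it is weak Chebyshev on each half of the index interval, and the halves can be treated as two constraints.

\section{Worst-case problems}
In this section $X=\mathbb{R}^n$ and $a_0=1$. In each problem, every positive function in $W$ is a positive multiple of some $g(x,\cdot)$. The lower bounds are therefore statements about $F$ itself. All of them rest on one observation.

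\begin{lemma}\label{chain}
Let $f=\sum_jz_jw_j$, where $z\geq0$ satisfies (\ref{restr}). If the interval $(y,y')$ contains $\nu$ points of $T$, then
\[
\sum_jz_j|w_j(y)-w_j(y')|\leq2(\nu+1)\max_{[y,y']}f .
\]
\end{lemma}

\begin{proof}
If $y,y'\in Y_k$, then $|w_j(y)-w_j(y')|\leq w_j(y)+w_j(y')-2\min_{Y_k}w_j$. The sum is then at most $f(y)+f(y')$. The general case follows by the triangle inequality.
\end{proof}

\noindent\textbf{Problem 1.} Let $g(x,y)=1+\sum_{i=1}^nx_iy^i$ on $[0,1]$. Write each $x_i$ as a difference of two nonnegative variables, as in \cite{Wang}, and apply (\ref{wang}).

Consider $f(y)=2+C_n(2y-1)$, where $C_n$ is the Chebyshev polynomial. Then $1\leq f\leq3$, and the absolute values of the nonconstant coefficients of $f$ sum to $C_n(3)-1$. Summing Lemma \ref{chain} over the subintervals shows that $f$ is accepted only if $N\geq(C_n(3)-1)/6$. This equals $110976$ for $n=8$ and grows like $(3+2\sqrt2)^n$. In the coordinates of Theorem \ref{main}, $O(n\ln n)$ subintervals suffice.

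\medskip
\noindent\textbf{Problem 2.} Let $n=2r$, $Y=[0,2\pi]$ and
\[
g(x,y)=1+\sum_{l=1}^r(x_{2l-1}\cos ly+x_{2l}\sin ly).
\]
Here $W$ is weak Chebyshev. We adapt the averaging proof of the Lozinski--Kharshiladze theorem \cite[Ch.~6]{Cheney}.

\begin{theorem}\label{trig}
For Problem 2 and $0<\epsilon\leq1/2$,
\[
N_\epsilon(W)\geq\frac{n\ln n}{900\,\epsilon}-\frac{\pi n}{\sqrt\epsilon}.
\]
\end{theorem}

\begin{proof}
Take an $\epsilon$-accurate restriction and regard $Y$ as a circle. Since $1\in W$, each $\phi_j$ extends to a positive functional on the continuous periodic functions. Then $Q\psi=\sum_j\phi_j(\psi)w_j$ is a projection onto $W$. Write $\psi_y=\psi(\cdot-y)$, and let $\mathcal S_r$ be the Fourier partial sum of degree $r$. For every trigonometric polynomial $\psi$,
\begin{equation}\label{berman}
\frac1{2\pi}\int_0^{2\pi}(Q\psi_y)(y+t)\,dy=(\mathcal S_r\psi)(t),
\end{equation}
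as one checks on the functions $e^{\ii lt}$. We use
\[
\psi(t)=\sin rt-\cos rt\sum_{l=1}^r\frac{\sin lt}{l},\qquad p(t)=\frac1r\sum_{l=1}^r\sin^2\frac{lt}2 .
\]
The classical bound $|\sum_{l\leq r}l^{-1}\sin lt|\leq2$ gives $|\psi|\leq3$. Also $\psi$ has degree $2r$ and $\psi(0)=\psi'(0)=0$, so Bernstein's inequality gives $|\psi(t)|\leq6r^2t^2$.

The function $p$ lies in $W$, and $0\leq p(t)\leq\min\{1,r^2t^2/4\}$. For $|t|\leq\pi/r$ we have $p(t)\geq r^2t^2/(3\pi^2)$. For $\pi/r\leq|t|\leq\pi$ we have $\sum_{l=1}^r\cos lt\leq\pi/(2|t|)\leq r/2$, so $p(t)\geq1/4$. Hence $|\psi|\leq180\,p$.

Put $h=\sqrt\epsilon/r$ and $f_y=\epsilon+(1-\epsilon)p(\cdot-y)$. Then $\epsilon\leq f_y\leq1$ and $|\psi_y|\leq360f_y$ everywhere, and $f_y\leq5\epsilon/4$ on $[y,y+h]$. Let $\nu(y)$ count the points of $T$ in the arc $(y,y+h)$. Lemma \ref{chain} applies equally to arcs, and gives
\[
(Q\psi_y)(y+h)-(Q\psi_y)(y)\leq360\sum_j\phi_j(f_y)|w_j(y+h)-w_j(y)|\leq900\,\epsilon\,(\nu(y)+1).
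\]
Averaging over $y$ and using (\ref{berman}), we get
\[
(\mathcal S_r\psi)(h)-(\mathcal S_r\psi)(0)\leq900\,\epsilon\Big(1+\frac{Nh}{2\pi}\Big).
\]
On the other hand, $(\mathcal S_r\psi)(t)=\sin rt+\frac12\sum_{l=1}^rl^{-1}\sin(r-l)t$, which vanishes at $0$. Since $rh\leq1$,
\[
(\mathcal S_r\psi)(h)\geq\frac{2h}\pi\Big(r+\frac12\sum_{l=1}^r\frac{r-l}l\Big)=\frac{rh}\pi\Big(1+\sum_{l=1}^r\frac1l\Big)\geq\frac{\sqrt\epsilon}\pi\ln n .
\]
Solving for $N$ completes the proof.
\end{proof}

Thus the Chebyshev bound of Theorem \ref{main} is attained up to an absolute factor, for all even $n$ and all $\epsilon$ below an absolute constant.

\medskip
\noindent\textbf{Problem 3.} Fix $0<\eta\leq1/3$. By Kashin's theorem \cite{Kashin} there is $\gamma=\gamma(\eta)>0$ such that every $\mathbb{R}^M$ has a subspace $E$ of dimension $\lceil M/(1+\eta)\rceil$ on which $|v|_1\geq\gamma\sqrt M\,|v|_2$. Let $r=\lceil4/\gamma^2\rceil$ and $M=rp$, where $p$ is any positive integer.

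Take $Y=[1,M+r]$ with the integers as knots. Group the knots into $r$ blocks of $p+1$ consecutive knots. We identify a continuous piecewise linear function $f$ with its vector of values at the knots. Let $\nabla f\in\mathbb{R}^M$ list its increments over the $M$ unit segments that lie within blocks. Define
\[
W=\{f\ |\ \nabla f\in E\},
\]
and let $a_1,\dots,a_n$ be a basis of the functions in $W$ with integral zero. Then $n=\dim E+r-1$ and $q\leq M+r-1\leq(1+\eta)n$. Also $n/2\leq M\leq2n$.

\begin{theorem}\label{kashin}
For Problem 3 and $0<\epsilon<1$,
\[
N_\epsilon(W)\geq\frac{\gamma\,n^{3/2}}{23\,\epsilon}-2n .
\]
\end{theorem}

\begin{proof}
Take an $\epsilon$-accurate restriction. Since $1\in W$, we can write $\phi_j(f)=\sum_t\pi_{jt}f(t)$ with $\pi_{jt}\geq0$, where $t$ runs over the knots. The functions $v_t=\sum_j\pi_{jt}w_j$ lie in $W$, and $f=\sum_tf(t)v_t$ for $f\in W$.

The matrix $\nabla$ has spectral norm at most $2$ and squared Frobenius norm $2M$. The space $W$ has codimension at most $M/4$ in $\mathbb{R}^{M+r}$. For a Euclidean orthonormal basis $(f_l)$ of $W$ we therefore have
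\begin{equation}\label{trace}
M\leq\sum_l|\nabla f_l|_2^2=\sum_t\Big\langle\nabla v_t,\nabla\sum_lf_l(t)f_l\Big\rangle\leq2\sum_t|\nabla v_t|_2 ,
\end{equation}
because $\sum_lf_l(t)f_l$ is the orthogonal projection of a unit vector.

Let $i$ be one of the $M$ segments, with $\nu_i$ points of $T$ in its interior. Write $t\not\sim i$ if the knot $t$ is outside the block of $i$. The function equal to $\epsilon$ on this block and to $1$ at all other knots belongs to $W$. Lemma \ref{chain}, applied to it, gives $\sum_{t\not\sim i}|(\nabla v_t)_i|\leq2\epsilon(\nu_i+1)$.

For a fixed $t$, the condition $t\not\sim i$ excludes only $p$ segments. Since $\nabla v_t\in E$,
\[
\sum_{i:\,t\not\sim i}|(\nabla v_t)_i|\geq(\gamma\sqrt M-\sqrt p)\,|\nabla v_t|_2\geq\frac\gamma2\sqrt M\,|\nabla v_t|_2 .
\]
Summing both estimates and using (\ref{trace}) yields $2\epsilon(N+M)\geq\gamma M^{3/2}/4$. The claim follows from $n/2\leq M\leq2n$.
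\end{proof}

Since $p$ is arbitrary, the general bound of Theorem \ref{main} is attained for arbitrarily large $n$, up to a factor that depends only on $\eta$.

\section{Conclusion}
The cost of minimizing the coefficient functions separately depends strongly on the variables. It can be exponential in the monomial basis. For any Chebyshev system, suitable slack coordinates reduce it to $O(n\ln n/\epsilon)$ subintervals, and adaptive refinement obeys an iteration bound of the same order. In the worst case no system of nonnegative coordinates does better. Allowing any fixed proportion of additional sign changes raises the worst case to order $n^{3/2}/\epsilon$.

Theorems \ref{trig} and \ref{kashin} concern approximation of the whole feasible region, in variables that are affine functions of $x$. They do not exclude smaller subdivisions for a single objective, or for variables that are not affine in $x$, such as positive and negative parts. We have not optimized the constants.

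\section{Appendices}
\noindent\textbf{Proof of Lemma \ref{cross}}\medskip

For real $\alpha,\beta$ define two diagonal $M\times M$ matrices. The matrix $D_1$ has entries $1,0,\alpha,0$ on $S_1,S_2,S_3,S_4$, and $D_2$ has entries $0,1,0,\beta$. Put
\[
\Phi(\alpha,\beta)=\big|\det U^{\top}(D_1+\ii D_2)U\big|^2 .
\]
We compare the four values $\Phi(\pm1,\pm1)$. This is suggested by the four-term formula for the second R\'enyi entropy of two blocks in a spin chain \cite[Eq.~(57)]{FC}; the argument below does not rely on that formula.

\emph{Step 1.} We show that
\begin{equation}\label{four}
\Phi(1,1)+\Phi(-1,-1)\leq\Phi(-1,1)+\Phi(1,-1).
\end{equation}
Passing to real matrices,
\[
\Phi(\alpha,\beta)=\det(\widehat U^{\top}G\widehat U),\qquad
\widehat U=\begin{pmatrix}U&0\\0&U\end{pmatrix},\qquad
G=\begin{pmatrix}D_1&-D_2\\D_2&D_1\end{pmatrix}.
\]
Let $e_i$ and $e_i'$ be the standard bases of the two copies of $\mathbb{R}^M$. We write exterior products by juxtaposition, and $e_I$ for the product of the $e_i$, $i\in I$, in increasing order. The product of the columns of $\widehat U$ is
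\[
\omega=\sum_{|I|=|J|=d}\Delta_I\Delta_J\,e_Ie_J',
\]
where $\Delta_I\geq0$ is the minor of $U$ with rows $I$. By the Cauchy--Binet formula, $\Phi=\langle\omega,G\omega\rangle$, where $G$ acts on each factor.

Fix $I$ and $J$. Let $I_l=I\cap S_l$ and $J_l=J\cap S_l$, with sizes $i_l$ and $j_l$. Then
\[
G(e_Ie_J')=(-1)^{j_2+j_4}\,\alpha^{i_3+j_3}\beta^{i_4+j_4}\;e_{I_1}e'_{I_2}e_{I_3}e'_{I_4}e'_{J_1}e_{J_2}e'_{J_3}e_{J_4}.
\]
This is orthogonal to $\omega$ unless it has exactly $d$ unprimed factors, that is, unless $i_2+i_4=j_2+j_4$. Call this common value $\sigma$. The reordered product
\[
e_{I_1}e_{J_2}e_{I_3}e_{J_4}e'_{J_1}e'_{I_2}e'_{J_3}e'_{I_4}
\]
has a nonnegative inner product with $\omega$. The number of inversions in this reordering is
\begin{align*}
&i_2(i_3+j_1+\sigma)+i_3j_2+i_4(j_1+j_3+\sigma)+j_1\sigma+j_3j_4\\
&\qquad=i_3(i_2+j_2)+j_3(i_4+j_4)+2j_1\sigma+\sigma^2 .
\end{align*}
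We have $i_2+j_2\equiv i_4+j_4\pmod 2$. Including the factor $(-1)^\sigma$, the total sign is therefore $(-1)^{(i_3+j_3)(i_4+j_4)}$.

It follows that the coefficient of $\alpha^k\beta^l$ in $\Phi$ is nonpositive when $k$ and $l$ are both odd. The left side of (\ref{four}) minus the right side is four times the sum of these coefficients. This proves (\ref{four}).

\emph{Step 2.} We show that $\Phi(1,1)>0$ and
\begin{equation}\label{ratio}
\Phi(-1,1)\leq e^{-4\rho(S_1,S_3)}\,\Phi(1,1).
\end{equation}
Let $A$ consist of the rows of $U$ in $S_1\cup S_3$. Then $B=AA^{\top}$ is a principal submatrix of $P$, so its eigenvalues lie in $[0,1]$. For $\alpha=\pm1$ let $\Sigma$ be diagonal, with entries $1$ on $S_1$ and $\alpha$ on $S_3$. In this step $I$ denotes an identity matrix. For $\beta=1$,
\[
U^{\top}(D_1+\ii D_2)U=A^{\top}\Sigma A+\ii(I-A^{\top}A)=\ii\big(I-A^{\top}(I+\ii\Sigma)A\big).
\]
By Sylvester's determinant identity, $\Phi(\alpha,1)=\det(C^*C)$ with $C=I-B-\ii\Sigma B$. Multiplying out gives
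\[
C^*C=H+\ii(B\Sigma-\Sigma B),\qquad H=B^2+(I-B)^2 .
\]
The eigenvalues of $H$ lie in $[1/2,1]$. For $\alpha=1$ we get $\Phi(1,1)=\det H>0$.

For $\alpha=-1$, the matrix $\Omega=H^{-1/2}(B\Sigma-\Sigma B)H^{-1/2}$ is real and skew-symmetric. The nonzero eigenvalues of $\ii\Omega$ form real pairs $\pm s_l$, and $|s_l|\leq1$ because $I+\ii\Omega$ is positive semidefinite. Since $H\preceq I$, the Frobenius norms satisfy
\[
2\sum_ls_l^2=\|\Omega\|_F^2\geq\|B\Sigma-\Sigma B\|_F^2=8\rho(S_1,S_3).
\]
Hence $\Phi(-1,1)/\Phi(1,1)=\prod_l(1-s_l^2)\leq e^{-4\rho(S_1,S_3)}$, which is (\ref{ratio}).

Interchanging $D_1$ and $D_2$ does not change the modulus of the determinant. The same argument therefore gives $\Phi(1,-1)\leq e^{-4\rho(S_2,S_4)}\Phi(1,1)$. Insert both estimates in (\ref{four}), drop the nonnegative term $\Phi(-1,-1)$, and divide by $\Phi(1,1)$. The lemma follows.

\bigskip
\noindent\textbf{Proof of Lemma \ref{crofton}}\medskip

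We use a Cauchy--Crofton argument with $1$-stable coefficients. By scaling, assume $\Lambda=1$. Let $\xi_1,\dots,\xi_m$ be independent standard Cauchy variables, and put $f=\sum_j\xi_jw_j$. Let $\zeta$ be independent of them and uniform on $[-5,5]$.

Fix $y,y'\in Y$ and put $\sigma=\sum_j|w_j(y)-w_j(y')|$. The difference $f(y)-f(y')$ is a Cauchy variable of scale $\sigma$, so its modulus is at least $\sigma$ with probability at least $1/2$. Each of $f(y)$ and $f(y')$ has scale at most $1$, so it lies outside $[-5,5]$ with probability at most $2/(5\pi)$. Therefore $\zeta$ lies strictly between $f(y)$ and $f(y')$ with probability at least
\[
\frac\sigma{10}\Big(\frac12-\frac4{5\pi}\Big)\geq\frac\sigma{41}.
\]
Now take any points $y_0<\dots<y_L$ in $Y$. Since $f-\zeta\in W$, this event occurs for at most $q$ of the pairs $(y_{l-1},y_l)$. Taking expectations gives
\[
\sum_j\sum_{l=1}^L|w_j(y_l)-w_j(y_{l-1})|\leq41\,q .
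\]
Finitely many partitions have a common refinement, so the supremum of the left side is $\sum_j\Var(w_j)$. This proves the lemma.

\end{document}
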